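# A SHARP DIMENSION LAW FOR GRADIENT DESCENT ON SOFTMAX REGRESSION WITH BOUNDED LOGIT MOVEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A long training run can fit in far fewer directions than it has steps, yet need many more than its quadratic model suggests. We determine the worst-case number for full-batch gradient descent on cross-entropy, with logits affine in the parameters and step size at most the inverse smoothness. Let $V$ be the total movement of the logits in the maximum norm, and let $\Lambda=\log_2(1/\varepsilon)$. Every such run has mean relative distance at most $\varepsilon$ from a subspace of dimension
$$(1+V)\,2^{(1+o(1))\sqrt{2\Lambda}}.$$
The number of steps, ambient dimension, sample size, feature norms and conditioning enter only through $V$. For fixed $V\ge1$, weighted binary logistic regression attains the bound, including the constant in the exponent. The worst-case error with $r$ directions is therefore $r^{-(1/2+o(1))\log_2 r}$, whereas convex quadratics need only $O(\Lambda^2)$ directions. As a consequence, retraining in $(1+V)T^{o(1)}$ principal components of a completed $T$-step run reproduces every iterate to inverse-polynomial accuracy. The dimension bound extends to analytic nonconvex networks, with additional terms for their nonlinearity and with error measured relative to path length.

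## 1 INTRODUCTION

Networks can often be retrained in a few principal components of their own training trajectory (Li et al., 2023). Anonymous (2026) examine what such compression must keep. Over a fixed number of steps with vanishing step size and nonzero transverse curvature, they show that second-order accuracy takes exactly two directions. A fixed explained-energy threshold eventually drops one of them. Their windows shrink in optimization time, so the analysis does not reach a complete run. Our question is: *how many directions does an entire run need, at any horizon and any accuracy?*

For a convex quadratic, each coordinate in an eigenbasis is an exponential in time, and a polylogarithmic number of directions suffices. Linearization transfers this conclusion to cross-entropy only down to the linearization error. Beyond that level, the loss itself creates new directions.

We control this process through the distance travelled by the logits. This quantity can be recorded during training, and it does not involve the Euclidean size of the features. A parameter direction with almost no energy may still move some logits substantially, and our analysis allows this.

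The answer lies strictly between polynomial and exponential decay. The softmax nonlinearity can double a temporal frequency, at a price equal to the logit amplitude at that frequency. Bounded movement limits the amplitude at frequency $2^j$ to about $2^{-j}$. Reaching frequency $r=2^J$ therefore costs about $\prod_{j\le J}2^{-j}\approx2^{-J^2/2}$. We prove that this count gives the exact leading exponent.

There are three contributions.

- **A sharp law for whole runs.** For softmax regression, we prove upper and lower bounds that match up to a lower-order term in the exponent (Theorems 1 and 2).
- **A sufficient energy threshold.** In the same setting, a horizon-dependent threshold selects few directions, and retraining in them reproduces the run (Corollary 3).
- **An extension to networks.** For analytic logits, the step count enters explicitly only through its product with the step size and the second derivative of the network (Theorem 4).

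## 2 TRAINING RUNS AND COMPRESSION TARGET

Example $i$ has weight $w_i\ge0$, label distribution $y_i$ and logits $z_{ic}(\theta)$, where $\theta\in\mathbb R^d$. There are finitely many examples and classes, and the weights sum to one. For $\lambda\ge0$, let
$$L(\theta)=\sum_iw_i\Big[\log\sum_ce^{z_{ic}(\theta)}-\sum_cy_{ic}z_{ic}(\theta)\Big]+\frac\lambda2\|\theta\|^2 .\tag{1}$$
A *run* is the sequence $\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)$ for $0\le t<T$. Its updates are $u_t=\theta_t-\theta_{t-1}$ and its displacements are $\Delta_t=\theta_t-\theta_0$.

**Softmax regression.** We call the run a *regression run* if the logits are affine in $\theta$, $\eta\nabla^2L\preceq I$ everywhere, and $\nabla L(\theta_0)\ne0$. The offsets and features are arbitrary. This covers logistic regression, linear probes, kernel classifiers and fine-tuning of linearized networks. In a regression run, $\Delta_t\neq0$ for $t\ge1$ (Appendix A.5).

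**Logit movement.** Define
$$v_t=\max_{i,c}|z_{ic}(\theta_t)-z_{ic}(\theta_{t-1})|,\qquad V=\sum_{t=1}^Tv_t.\tag{2}$$

**Accuracy.** For a linear subspace $\mathcal S$ and $p\in\{1,2\}$, put
$$E_p(\mathcal S)=\bigg[\frac1T\sum_{t=1}^T\Big(\frac{\operatorname{dist}(\Delta_t,\mathcal S)}{\|\Delta_t\|}\Big)^p\bigg]^{1/p}.\tag{3}$$
The error $E_1$ is the representation error of Anonymous (2026), and $E_1\le E_2$. We prove upper bounds for $E_2$ and lower bounds for $E_1$. For $0<\varepsilon\le1/4$, write
$$\Lambda=\log_2(1/\varepsilon),\qquad \Phi_\pm(\varepsilon)=2^{\sqrt{2\Lambda}\,\pm\,C_*\Lambda^{1/4}\log\Lambda},\tag{4}$$
where $C_*$ is a sufficiently large absolute constant.

## 3 HOW MANY DIRECTIONS DOES A WHOLE RUN NEED?

**Bounded movement forces low dimension.**

**Theorem 1 (Dimension of a regression run).** *For every regression run and every $0<\varepsilon\le1/4$, there is a subspace $\mathcal S$ with*
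$$E_2(\mathcal S)\le\varepsilon,\qquad \dim\mathcal S\le(1+V)\,\Phi_+(\varepsilon).$$

The proof approximates the run by piecewise polynomials in time. Consider an interval on which the logits move by at most $B$, and freeze the Hessian there. Substituting a polynomial approximation into the remaining nonlinearity doubles its degree and multiplies its error by about $B$. A high-degree approximation is then exchanged for low-degree approximations on shorter intervals. On those intervals $B$ is smaller, so the next doubling gains more (Appendix A).

**The nonlinearity can use the whole allowance.**

**Theorem 2 (Matching lower bound).** *Let $\varepsilon$ be below an absolute constant, let $1\le V_0\le2^{\sqrt\Lambda}$, and let $T\ge2^{6\sqrt\Lambda}$. There is a two-class regression run of $T$ steps, with $\lambda=0$ and $V\le V_0$, such that every subspace satisfies*
$$E_1(\mathcal S)\le\varepsilon\quad\Longrightarrow\quad\dim\mathcal S\ge V_0\,\Phi_-(\varepsilon).$$

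Two logistic examples can make one coordinate follow the square of another. We combine such pairs into a tree of timers, each of which switches on its children one after another. The leaves switch at different times and so contribute independent directions (Appendix B). The subspace in Theorem 2 may be chosen with knowledge of the whole run.

In the range of Theorem 2, the worst-case dimension $r_*$ among runs with $V\le V_0$ thus satisfies
$$\log_2r_*=\log_2V_0+\sqrt{2\Lambda}+O(\Lambda^{1/4}\log\Lambda).\tag{5}$$
For fixed $V_0\ge1$ and unrestricted $T$, the worst-case error of the best $r$-dimensional subspace is consequently $r^{-(1/2+o(1))\log_2r}$.

**Comparison with the quadratic model.** For a convex quadratic under the same step-size condition, each eigencomponent of $\Delta_t$ is proportional to $t$ or to $1-a^t$, with $0\le a<1$. Only $O(\Lambda)$ dyadic time ranges matter in (3). On each range, these functions are polynomials of degree $O(\Lambda)$ up to relative error $\varepsilon$. Hence $O(\Lambda^2)$ directions suffice. By Theorem 2, no power of $\Lambda$ suffices for cross-entropy, even when $V\le1$.

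## 4 WHEN DOES ENERGY SELECTION FIND THEM?

Let $U$ have rows $u_1^\top,\dots,u_T^\top$, and let $\Pi$ project onto its leading right singular vectors. The discarded energy fraction is $M=\|U(I-\Pi)\|_F^2/\|U\|_F^2$. Retraining in the selected space uses the original nonlinear loss:
$$\widehat\Delta_{t+1}=\widehat\Delta_t-\eta\,\Pi\nabla L(\theta_0+\widehat\Delta_t),\qquad\widehat\Delta_0=0.\tag{6}$$

**Corollary 3 (A sufficient threshold).** *For a regression run and $0<\varepsilon\le1/4$, retain the fewest singular vectors for which $M\le\varepsilon^2/(4T^4)$. Then*
$$\|\widehat\Delta_t-\Delta_t\|\le\varepsilon\|\Delta_t\|\quad(1\le t\le T),\qquad \operatorname{rank}\Pi\le(1+V)\,\Phi_+\!\Big(\frac{\varepsilon}{4T^4}\Big).$$

For $\varepsilon=T^{-O(1)}$, the rank is $(1+V)2^{O(\sqrt{\log T})}$. For $2^{6\sqrt\Lambda}\le T\le2^{\Lambda^{3/4}}$, the bound matches (5). In that range, no rule for choosing directions has a better leading worst-case exponent than singular value truncation.

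## 5 WHAT CHANGES FOR NONLINEAR NETWORKS?

Now allow nonlinear logits. Let $K\ge0$, and let $\nu$ be a seminorm on $\mathbb C^d$ with $\nu(x)\ge\sqrt K\|x\|$. Assume that, for every $t\le T$:

- each logit extends holomorphically to $\{\theta_t+x:\nu(x)<1\}$, with Hessian of operator norm at most $K$ there;
- $\eta\nabla^2L(\theta_t)\preceq I$.

The loss need not be convex. Regression runs satisfy these assumptions with $K=0$ and $\nu=0$.

**Theorem 4 (Analytic networks).** *Under these assumptions, put $W=\sum_{t=1}^T\nu(u_t)$ and $\ell=\eta\sum_{t=0}^T\|\nabla L(\theta_t)\|$. For every $0<\varepsilon\le1/4$, there is a subspace $\mathcal S$ with*
$$\frac1T\sum_{t=1}^T\operatorname{dist}(\Delta_t,\mathcal S)^2\le\varepsilon^2\ell^2,\qquad\dim\mathcal S\le(1+V+W+\eta KT)\,\Phi_+(\varepsilon).$$

For example, take the width-$N$ binary logit $N^{-1/2}\sum_j\pm\tanh\langle\theta^{(j)},\xi_i\rangle$, with $\|\xi_i\|\le1$. One may use $K=O(N^{-1/2})$ and
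$$\nu(x)=\max_{i,j}|\langle x^{(j)},\xi_i\rangle|+\sqrt K\|x\|.$$
The explicit dependence on the horizon is then $\eta T/\sqrt N$. The accuracy may be far below the error made by linearizing the network.

## 6 WHAT REMAINS OUTSIDE THE LAW?

**The subspace uses the completed run.** Our upper bounds do not show that a space selected from a prefix contains the continuation. They also do not cover changing minibatches or optimizer state. Theorem 4 concerns representation and gives no retraining guarantee.

**The law is asymptotic and worst-case.** The lower-order term in (4) can dominate at practical accuracies. The examples in Theorem 2 have very unequal weights and feature norms, and faster decay is possible under further assumptions. We do not claim that the power of $T$ in Corollary 3 is optimal.

## 7 RELATED WORK

**Training subspaces.** Li et al. (2023) and Mao et al. (2024) document low-dimensional structure in parameters and predictions. Song et al. (2025) show that training can fail in a space that contains most of the gradient. The closest theoretical results are the local capture conditions of Anonymous (2026) and the analysis of linear models by Mao et al. (2025). Rapid singular value decay for linear dynamics is classical (Beckermann & Townsend, 2017). We are not aware of earlier matching bounds for the dimension of cross-entropy runs in terms of logit movement.

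**Regularity and approximation.** Path-length bounds (Gupta et al., 2021) and time regularity for evolution inequalities (Savaré, 1996) give polynomial approximation rates. Holomorphic dependence is a standard route to width estimates (Cohen & DeVore, 2016). Our hypothesis bounds the logits at real times only. We borrow coefficient freezing from parabolic regularity theory. We also borrow the practice of estimating one factor of a product in mean square and the others uniformly (Moser, 1966; Bony, 1981). Tracking these estimates across all scales gives the constant in (5).

**Curvature and logits.** Relative stability of the logistic Hessian goes back to Bach (2010), and Cohen et al. (2017) use a maximum-norm version. Sao (2026) relates complex singularities of softmax to safe step sizes. Lemma 5 is a complex version of such stability estimates.

**Extrapolation and simulation.** Scieur et al. (2016) and Barré et al. (2020) analyze combinations of iterates by treating the nonlinearity as a perturbation of a linear iteration. Here the nonlinear terms are themselves approximated to all orders. Our lower bound draws on two known ideas: depth doubles oscillation (Telgarsky, 2016), and gradient descent can encode circuits (Fearnley et al., 2021). The construction must in addition remain convex and keep the logit movement bounded.

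## 8 CONCLUSION

For full-batch softmax regression with step size at most the inverse smoothness, bounded logit movement guarantees that a run of any length is compressible. The worst-case dimension is $2^{(1+o(1))\sqrt{2\log_2(1/\varepsilon)}}$, and repeated frequency doubling by the loss attains it. Principal components reproduce such runs in subpolynomial rank once the energy threshold is scaled with the horizon. Corresponding laws for stochastic and stateful optimizers remain open.

## A PROOFS OF THE UPPER BOUNDS

The letters $C$ and $c$ in estimates denote positive absolute constants. We may assume that $\Lambda$ is large, since enlarging $C_*$ covers the remaining values.

Both appendices use classical facts about polynomials on $[-1,1]$ (DeVore & Lorentz, 1993).

- *Markov:* if $\deg P\le n$, then $\|P'\|_\infty\le n^2\|P\|_\infty$.
- *Bernstein:* if $\deg P\le n$, then $|P(z)|\le|z+\sqrt{z^2-1}|^n\|P\|_\infty$ for complex $z$, using the branch of modulus at least one.
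- *Jackson:* an $A$-Lipschitz function is uniformly within $CA/n$ of a polynomial of degree at most $n$.

The first two extend to vector-valued polynomials by applying linear functionals.

Sections A.1–A.4 work under the assumptions of Theorem 4. Set
$$\varphi=\eta\nabla L,\qquad\rho=\eta K,\qquad m=\lceil\Lambda^{1/4}\rceil,\qquad k=\lceil\Lambda^2\rceil,\qquad n=2^{m+1}k^2 .$$
An *interval* is a set of consecutive times. Its movement $\mu(I)$ is the sum of $v_t+\nu(u_t)$ over all $t$ with $t-1,t\in I$. Greedy cutting divides $I$ into at most $1+\mu(I)/B$ intervals of movement at most $B$.

A *block* is an interval $I_0$ of $T_0$ times with $\rho T_0\le1/4$ and $\mu(I_0)\le n^{-3}$. We fix a block until Section A.5.

### A.1 EXPANSION RELATIVE TO THE HESSIAN

For $a\in I_0$, define
$$H_a=\eta\nabla^2L(\theta_a),\qquad G_a=H_a+I/T_0,\qquad|x|_a=\nu(x)+\max_{i,c}|Dz_{ic}(\theta_a)x|,$$
and write $\|x\|_G^2=x^*Gx$. Taylor's formula and $K\|x\|^2\le\nu(x)^2$ give
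$$|\theta_t-\theta_a|_a\le2\mu(I)\qquad(a,t\in I\subseteq I_0).\tag{7}$$

**Lemma 5.** *We have $G_a\succeq I/(2T_0)$. The map $x\mapsto\varphi(\theta_a+x)$ is holomorphic on $|x|_a<1/5$, and there*
$$|v^\top D\varphi(\theta_a+x)v'|\le C\|v\|_{G_a}\|v'\|_{G_a}\qquad(v,v'\in\mathbb C^d).$$

*Proof.* Each logit at $\theta_a+x$ differs from its value at $\theta_a$ by at most $|x|_a<1/5$. The complex softmax probabilities $p_{ic}(x)$ are therefore holomorphic, sum to one over $c$, and satisfy $|p_{ic}(x)|\le2p_{ic}(0)$.

Let $\mathrm{sd}_i$ denote standard deviation over classes under $p_i(0)$. Define $\Gamma\succeq0$ by
$$\|v\|_\Gamma^2=\eta\lambda\|v\|^2+\eta\sum_iw_i\,\mathrm{sd}_i\big(Dz_i(\theta_a)v\big)^2 .$$
The Hessian of example $i$, applied to $v,v'$, is
$$\operatorname{Cov}_{p_i(x)}(Dz_i\,v,\,Dz_i\,v')+\sum_c(p_{ic}(x)-y_{ic})\,v^\top\nabla^2z_{ic}\,v',$$
with derivatives taken at $\theta_a+x$. At $x=0$ this gives $\|H_a-\Gamma\|\le2\rho$, so $G_a\succeq\Gamma+I/(2T_0)$.

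For general $x$, the second term has modulus at most $3K\|v\|\|v'\|$. The bilinear covariance is unchanged when its arguments are centered under $p_i(0)$. Its modulus is thus at most $6\,\mathrm{sd}_i(Dz_iv)\,\mathrm{sd}_i(Dz_iv')$. Since $K\|x\|\le\sqrt K$,
$$\mathrm{sd}_i\big(Dz_i(\theta_a+x)v\big)\le\mathrm{sd}_i\big(Dz_i(\theta_a)v\big)+\sqrt K\|v\|.$$
Sum over $i$, apply Cauchy–Schwarz, and use $\rho\le1/(4T_0)$. ∎

By (7) and Lemma 5, $G_a\preceq CG_{a'}$ for all $a,a'\in I_0$.

Expand $\varphi(\theta_a+x)=\varphi(\theta_a)+H_ax+\sum_{p\ge2}\varphi_p(x)$, with $\varphi_p$ homogeneous of degree $p$. Cauchy's estimate for $\zeta\mapsto D\varphi(\theta_a+\zeta x)$ bounds $D\varphi_p(x)$. Integrating along a segment gives
$$\|\varphi_p(x)-\varphi_p(x')\|_{G_a^{-1}}\le C(5R)^{p-1}\|x-x'\|_{G_a}\qquad(|x|_a,|x'|_a\le R).\tag{8}$$
The sequence $x_t=\theta_t-\theta_a$ satisfies
$$x_{t+1}=(I-H_a)x_t-\varphi(\theta_a)-\sum_{p\ge2}\varphi_p(x_t).\tag{9}$$

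For sequences on $J\subseteq I_0$, put
$$\|x\|_J=\Big(\sum_{t\in J}\|x_t\|_{G_a}^2\Big)^{1/2},\qquad\|e\|_J^*=\Big(\sum_{t\in J}\|e_t\|_{G_a^{-1}}^2\Big)^{1/2}.$$
Changing the anchor $a$ changes these norms by at most a constant factor.

### A.2 LINEAR AND POLYNOMIAL ESTIMATES

**Lemma 6.** *Suppose $y_{t+1}=(I-H_a)y_t+q_t$ on an interval $J\subseteq I_0$ starting at $t_0$. Put $Y=\|y_{t_0}\|+\|q\|_J^*$.*

*(a) $\|y\|_J\le CY$.*

*(b) Suppose that $q$ is a polynomial in $t$ of degree at most $d'$, and that $h\le|J|\le3h$ with $h\ge n^3$. Obtain $J'$ by deleting the first $g=\lfloor h/(2m)\rfloor$ times of $J$. Then some polynomial $P$ of degree at most $d'+k+1$ satisfies $\|y-P\|_{J'}\le C\varepsilon^3Y$.*

*Proof.* Diagonalize $H_a$. Consider one eigenvalue $\omega\in[-1/(2T_0),1]$, and put $\omega'=\omega+1/T_0$. In that coordinate,
$$y_t=(1-\omega)^{t-t_0}y_{t_0}+\sum_{0\le j<t-t_0}(1-\omega)^jq_{t-1-j}.\tag{10}$$
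The sums over $0\le j<T_0$ of $(1-\omega)^j$ and of its square are both at most $C/\omega'$. Young's convolution inequality gives
$$\sqrt{\omega'}\,\|y\|_2\le C\big(|y_{t_0}|+\|q\|_2/\sqrt{\omega'}\big).$$
Summing squares over coordinates proves (a).

For (b), let $\kappa=12m\Lambda$. If $\omega\ge\kappa/h$, use the polynomial $y_t-(1-\omega)^gy_{t-g}$, which has degree at most $d'$ on $J'$. Since $(1-\omega)^g\le e^{-\kappa/(4m)}\le\varepsilon^3$, part (a) bounds its error.

Otherwise $|\omega|\le\kappa/h\le1/2$, so $|j\log(1-\omega)|\le6\kappa$ for $0\le j\le3h$. Because $\kappa=o(k)$, the degree-$k$ Taylor polynomial of $j\mapsto e^{j\log(1-\omega)}$ has error at most $2^{-k}$ on this range. Substituting it into (10) produces a polynomial in $t$ of degree at most $d'+k+1$. Its pointwise error is at most $2^{-k}(|y_{t_0}|+\sqrt{3h}\,\|q\|_2)$. Since $h\omega'\le\kappa+1$, these coordinates contribute at most $C\kappa2^{-k}Y$ in $\|\cdot\|_{J'}$. ∎

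**Lemma 7.** *Let $|J|\ge n^3$, and let $P$ be a polynomial of degree at most $n$ with values in a Hilbert space. Its supremum on the real hull of $J$ is at most $6n$ times its root mean square on $J$. Consequently, least-squares fitting on $J$, of any degree at most $n$, increases the maximum of any seminorm by a factor of at most $6n$.*

*Proof.* By Markov's inequality, $\|P\|$ is at least half its supremum on a subinterval of length $(|J|-1)/(4n^2)$. That subinterval contains at least $|J|/(8n^2)$ integers, which proves the first claim. Least-squares fitting does not increase the root mean square of a scalar sequence. Every row of its matrix therefore has $\ell^1$ norm at most $6n$, which proves the second claim. ∎

**The initial bound.** Let $D=\sum_{t\in I_0}\|\varphi(\theta_t)\|$. Choose $a_0\in I_0$ to minimize $\|\varphi(\theta_{a_0})\|$, and use it as the anchor. Then $\|x_t\|\le D$, and the constant forcing in (9) satisfies $\|\varphi(\theta_{a_0})\|^*_{I_0}\le\sqrt2D$. By (7) and (8), the nonlinear forcing has dual norm at most $Cn^{-3}\|x\|_{I_0}$. Apply Lemma 6(a) and absorb this term to get
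$$\|\theta-\theta_{a_0}\|_{I_0}\le CD.\tag{11}$$

### A.3 DOUBLING THE DEGREE

Let $\operatorname{err}(I)$ be the distance in $\|\cdot\|_I$, with anchor $a_0$, from $(\theta_t)_{t\in I}$ to the polynomials of degree at most $k$. Passing to a subinterval cannot increase it. Call an interval *short* if it has at most $\max\{n^3,\varepsilon^3T_0\}$ times.

**Lemma 8.** *Let $I\subseteq I_0$ satisfy $\mu(I)\le B$ and $\operatorname{err}(I)\le\delta$. Suppose that $\gamma:=n^2B\le1$ and $\gamma^m\delta\ge\varepsilon^2D$. Then $I$ can be cut into at most $C\Lambda n$ intervals, each of which is short or has $\operatorname{err}\le C\gamma^m\delta$.*

*Proof.* Cut $I$ dyadically toward both endpoints, stopping at short intervals. This gives $O(\Lambda)$ pieces, each of which is short or has its concentric triple inside $I$. Consider a piece $I'$ that is not short, with $h>n^3$ times and triple $J$.

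*Choice of anchor.* Choose $a\in J$ to minimize $\|\theta_a-\theta_{a_0}\|_{G_{a_0}}$, and put $x_t=\theta_t-\theta_a$. By (11), $\sqrt{|J|}\,\|\theta_a-\theta_{a_0}\|_{G_{a_0}}\le CD$. Together with Lemma 5 and (7), this gives
$$\|x\|_J+\|\varphi(\theta_a)\|_J^*\le CD,\qquad\|x_t\|\le D,\qquad|x_t|_a\le2B\quad(t\in J).$$
From now on the norms use the anchor $a$. The degree-$k$ error of $x$ on $J$ is at most $\delta':=C\delta$.

*The induction.* Obtain $J_j$ from $J$ by deleting its first $j\lfloor h/(2m)\rfloor$ times. Put $d_0=k^2$ and $d_j=2d_{j-1}+k+1$, so that $d_m\le n$. Let $\mathcal E_j$ be the best degree-$d_j$ error of $x$ on $J_j$. We claim that
$$\mathcal E_j\le\gamma^j\delta'\qquad(0\le j\le m).\tag{12}$$
The case $j=0$ is immediate. Let $j\ge1$. For $2\le p\le k$, let $P_p$ be the least-squares fit to $x$ on $J_{j-1}$ of degree $\lfloor2d_{j-1}/p\rfloor$. Put $i=\lceil\log_2p\rceil$, so $1\le i\le p-1$.

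- If $i\le j$, this degree is at least $d_{j-i}$, and $J_{j-1}\subseteq J_{j-i}$. The error is at most $\mathcal E_{j-i}$.
- If $i>j$, the degree is still at least $k$. The error is at most $\delta'$.

In both cases,
$$\|x-P_p\|_{J_{j-1}}\le\gamma^{j-p+1}\delta'.$$
Lemma 7 also gives $|P_p(t)|_a\le12nB=12\gamma/n$ on $J_{j-1}$.

Now set
$$q=-\varphi(\theta_a)-\sum_{p=2}^k\varphi_p(P_p).$$
This is a polynomial of degree at most $2d_{j-1}$, and (8) gives $\|q\|^*_{J_{j-1}}\le CD$. Let $e$ be the forcing in (9) minus $q$. Again by (8),
$$\|e\|^*_{J_{j-1}}\le C\sum_{p=2}^k\Big(\frac{60\gamma}n\Big)^{p-1}\gamma^{j-p+1}\delta'+C2^{-k}D\le\frac Cn\gamma^j\delta'+C2^{-k}D .$$
Split $x$ on $J_{j-1}$ into two solutions of the linear recurrence. One has the initial value of $x$ and forcing $q$. The other starts at zero and has forcing $e$. Apply Lemma 6(b) to the first and Lemma 6(a) to the second:
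$$\mathcal E_j\le\frac Cn\gamma^j\delta'+C\varepsilon^3D\le\gamma^j\delta'.$$
This proves (12).

*Returning to degree $k$.* Let $P$ be the least-squares fit attaining $\mathcal E_m$. Since $\|P\|_{J_m}\le CD$, Lemma 7 bounds $\|P\|_{G_a}$ by $CnD/\sqrt h$ on the hull of $J_m$. Every point of $I'$ is at distance at least $h/2$ from the ends of this hull. Bernstein's inequality therefore gives the same bound, up to a constant, on the complex disc of radius $h/n$ around that point.

Cut $I'$ into $O(n)$ intervals of length at most $h/(2n)$. On each, replace $P$ by its degree-$k$ Taylor polynomial at a point of the interval. The added error in the sequence norm is at most $Cn2^{-k}D\le\gamma^m\delta$. ∎

### A.4 ITERATING ACROSS SCALES

**Proposition 9.** *For every block, there is a subspace $\mathcal S$ of dimension at most $2^{\sqrt{2\Lambda}+O(\Lambda^{1/4}\log\Lambda)}$ with*
$$\frac1{T_0}\sum_{t\in I_0}\operatorname{dist}(\Delta_t,\mathcal S)^2\le2^{O(\sqrt\Lambda)}\varepsilon^2D^2 .$$

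*Proof.* With $C\ge1$ from (11), put
$$B_s=n^{-3}2^{-sm},\qquad\delta_s=CD\,2^{-m^2s(s-1)/2}.$$
Let $S$ be the least positive integer with $m^2S(S-1)/2\ge\Lambda$. Then $Sm\le\sqrt{2\Lambda}+2m$ and $\delta_S\le C\varepsilon D$.

At stage $s$, we partition $I_0$ into short intervals, which are set aside, and active intervals with $\mu\le B_s$ and $\operatorname{err}\le\delta_s$. At stage zero, $I_0$ is active.

For $s<S$, Lemma 8 applies to every active interval, because
$$(n^2B_s)^m\delta_s=n^{-m}\delta_{s+1}\ge2^{-O(\Lambda^{3/4})}\varepsilon D\ge\varepsilon^2D.$$
Its pieces that are not short have error at most $Cn^{-m}\delta_{s+1}\le\delta_{s+1}$. Cut them further to make their movement at most $B_{s+1}$. Over the whole block, this adds at most $B_0/B_{s+1}=2^{(s+1)m}$ intervals.

The total number $A_s$ of intervals thus satisfies $A_{s+1}\le C\Lambda nA_s+2^{(s+1)m}$. It follows that
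$$\log_2A_S\le S\big(m+O(\log\Lambda)\big)\le\sqrt{2\Lambda}+O(\Lambda^{1/4}\log\Lambda).$$

Let $\mathcal S$ contain $\Delta_{a_0}$ and the coefficients of the degree-$k$ approximations to $\Delta_t$ on the final active intervals. Since $G_{a_0}\succeq I/(2T_0)$, these intervals contribute at most $2A_S\delta_S^2$ to the mean square error.

If $n^3\ge\varepsilon^3T_0$, also include every displacement in the short intervals. Otherwise those intervals contain at most $A_S\varepsilon^3T_0$ times, at each of which $\|\Delta_t-\Delta_{a_0}\|\le D$. In either case the dimension is at most $1+n^3A_S$, and the mean square error is at most $CA_S\varepsilon^2D^2$. ∎

### A.5 THEOREMS 1 AND 4 AND COROLLARY 3

Replacing $\Lambda$ by $\Lambda+C\sqrt\Lambda$ removes the factor $2^{O(\sqrt\Lambda)}$ in Proposition 9. It changes $\sqrt{2\Lambda}$ by only $O(1)$. We make this replacement in both theorems. Note also that $n^3=2^{O(\Lambda^{1/4})}$.

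**Proof of Theorem 4.** If $\rho>1/4$, the claimed dimension is at least $T$ and there is nothing to prove. Otherwise, cut $\{1,\dots,T\}$ into at most $1+8\rho T+n^3(V+W)$ blocks. Each has $D\le\ell$. Take the sum of the subspaces from Proposition 9. ∎

**Three facts about regression runs.** Here $f=\eta L$ is convex and $1$-smooth. The gradient step is nonexpansive, so $\|\varphi(\theta_t)\|$ is nonincreasing. The descent lemma and convexity give, for $s<t$,
$$f(\theta_s)-f(\theta_{s+1})\ge\tfrac12\|\varphi(\theta_s)\|^2,$$
$$0\le2\big(f(\theta_{s+1})-f(\theta_t)\big)\le\|\theta_s-\theta_t\|^2-\|\theta_{s+1}-\theta_t\|^2 .$$
The second line implies $\|\theta_s-\theta_t\|\le\|\Delta_t\|$. Summing it over $s<t$ and using the first line gives $\|\Delta_t\|^2\ge\frac12t(t-1)\|\varphi(\theta_t)\|^2$. Together with $\|\varphi(\theta_1)\|\le\|\Delta_1\|$, this yields, for $1\le s\le t$,
$$\|u_t\|\le\|u_s\|,\qquad\|\Delta_s\|\le2\|\Delta_t\|,\qquad t\|\varphi(\theta_t)\|\le2\|\Delta_t\|.\tag{13}$$
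In particular, $\|\Delta_t\|\ge\|u_1\|/2>0$.

**Proof of Theorem 1.** Times $t\le\varepsilon^2T$ contribute at most $\varepsilon^2$ to $E_2^2$, for any subspace. Cover the remaining times by $O(\Lambda)$ ranges $[t_0,2t_0)$. Cut these into $O(\Lambda)+n^3V$ blocks. For a time $t$ in such a block, (13) gives
$$D\le t_0\|\varphi(\theta_{t_0})\|\le2\|\Delta_{t_0}\|\le4\|\Delta_t\|.$$
The sum of the subspaces from Proposition 9 therefore has the required error and dimension. ∎

**Proof of Corollary 3.** The map in (6) is nonexpansive on the range of $\Pi$. The sequence $\Pi\Delta_t$ obeys the same recurrence, up to an error of norm at most $\|(I-\Pi)\Delta_t\|$ at step $t$. Hence, by (13),
$$\|\widehat\Delta_t-\Delta_t\|\le\sum_{s\le t}\|(I-\Pi)\Delta_s\|\le T^{3/2}\sqrt M\,\|U\|_F\le T^2\sqrt M\,\|u_1\|\le\varepsilon\|\Delta_t\| .$$
For the rank, apply Theorem 1 with $\varepsilon'=\varepsilon/(4T^4)$, and let $\Pi'$ project onto the resulting subspace. Since $\|\Delta_t\|\le T\|u_1\|$,
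$$\|U(I-\Pi')\|_F^2\le4\sum_t\|(I-\Pi')\Delta_t\|^2\le4T^3\varepsilon'^2\|u_1\|^2\le\frac{\varepsilon^2}{4T^4}\|U\|_F^2 .$$
By the Eckart–Young theorem, the leading singular space of the same dimension meets the threshold. ∎

## B PROOF OF THE LOWER BOUND

Notation other than that of the main text is local to this appendix. For a large absolute constant $C_1$, put
$$m=\lceil\Lambda^{1/4}\rceil,\qquad l=m+\lceil2\log_2\Lambda\rceil,\qquad Q=2^m,\qquad n=2^l,$$
$$S=\bigg\lfloor\frac{\log_2V_0+\sqrt{2\Lambda}-C_1\Lambda^{1/4}\log\Lambda}{m}\bigg\rfloor,\qquad r=Q^S .$$
We construct a run for which $\dim\mathcal S<r$ implies $E_1(\mathcal S)>\varepsilon$. Since $r\ge V_0\Phi_-(\varepsilon)$, this proves Theorem 2. The implied constants below do not depend on $C_1$.

### B.1 A SQUARING GATE

Let $\psi(z)=\log(1+3e^z)-\frac34z$. Up to a constant, this is the binary cross-entropy of the logit $z+\log3$ with label $3/4$. Equivalently, it is a weighted sum of two losses with hard labels. It satisfies
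$$0\le\psi''\le\tfrac14,\qquad\psi'(z)=\tfrac3{16}\big(z-\tfrac14z^2\big)+O(|z|^3).$$
For $0<b\le1$ and $\kappa=b^2/4$, define
$$\Psi_b(x,u)=\frac8{3\kappa^2}\big[\psi(\kappa x+bu)+\psi(\kappa x-bu)\big].$$
For $|x|\le5$ and $|u|\le3$, substitution gives
$$\partial_x\Psi_b=x-u^2+O(b),\qquad|\partial_u\Psi_b|\le Cb^{-2}.\tag{14}$$
At every point, the Hessian form is at most
$$\tfrac43\,dx^2+Cb^{-2}du^2.\tag{15}$$

We build a network of nodes $j$. Each has a variable $x_j$, an affine input $U_j$ depending on earlier nodes, a weight $\omega_j$, an amplitude $b_j$ and a rate $\alpha_j$. Set
$$F=\sum_j\omega_j\Psi_{b_j}(x_j,U_j),\qquad\theta^{(j)}=\sqrt{\omega_j/\alpha_j}\;x_j .$$
Up to an additive constant, $F=\eta L$ for a loss of the form (1), where $\eta$ normalizes the example weights. Gradient descent in $\theta$ is
$$x_j(t+1)=x_j(t)-\frac{\alpha_j}{\omega_j}\,\partial_{x_j}F .\tag{16}$$

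### B.2 A TREE OF TIMERS

**Switching polynomials.** For $1\le q\le Q$, let $c_q=\frac14+\frac q{2Q}$. There is a polynomial $p_q:[-2,2]\to[0,1]$ of degree at most $n$ such that
$$p_q(x)\le\varepsilon\ \text{ if }x\le c_q-\tfrac1{16Q},\qquad p_q(x)\ge1-\varepsilon\ \text{ if }x\ge c_q+\tfrac1{16Q}.$$
Indeed, Jackson's theorem gives a polynomial of degree $O(Q)$ with these properties and $1/4$ in place of $\varepsilon$. Compose it with the polynomial giving the probability that a majority of $O(\Lambda)$ independent trials succeed. Hoeffding's inequality gives error $\varepsilon$, and the degree is $O(Q\Lambda)\le n$.

**Nodes.** The *timers* form a complete $Q$-ary tree of depth $S$, with $r$ leaves. The root has constant input $1$. Every other timer receives its input from a circuit attached to its parent.

To describe a circuit, let $x$ be the parent's variable, and put $\tau_0=1$ and $\tau_1=x/2$. For $2\le i\le n$, let $i'=\lceil i/2\rceil$ and $i''=\lfloor i/2\rfloor$. Create two *arithmetic nodes* $x_i^\pm$, in layer $\lceil\log_2i\rceil$, with inputs $\tau_{i'}\pm\tau_{i''}$. Define
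$$\tau_i=\tfrac12(x_i^+-x_i^-)-\tau_{i'-i''}.$$
If each arithmetic node equals the square of its input, then $\tau_i$ is the Chebyshev polynomial $\mathrm T_i(x/2)$.

Write $p_q(x)=\sum_ia_{qi}\mathrm T_i(x/2)$, so that $|a_{qi}|\le2$. Child $q$ lies in layer $l+1$ and has input $\sum_ia_{qi}\tau_i$. Every input has coefficients of total absolute value $O(n)$, and every node appears in $O(n)$ inputs.

**Parameters.** Stage $0$ is the root. Stage $s\ge1$ consists of the circuits attached at depth $s-1$, including the timers at depth $s$. Put
$$\delta_s=n^{-10}\ \ (s<S),\qquad\delta_S=n^{-10}/r,\qquad\beta_s=n^{s+1}/T .$$

- Timers in stage $s$ have rate $\beta_s$.
- Arithmetic nodes in stage $s$ have rate $\beta_{s-1}/\delta_s$.
- Every node in stage $s$ has amplitude $b^{(s)}=\delta_s\min\{1,V_0n^{-s-2}\}$.
- The root has weight $1$. Each of the $l+1$ layers of stage $s$ has the weight of the preceding layer multiplied by $(b^{(s)})^2\delta_sn^{-4}$.

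Initialize the root at zero. In order, initialize every other node at the square of its input.

**Step size.** The largest rate is $n^{S+10}r/T\le2^{5\sqrt\Lambda}/T\le1/2$. In (15), the terms $du^2$ from nodes that depend on $x_j$ contribute at most $Cn^3\cdot n^{-4}\omega_j\,dx_j^2$. Thus the Hessian form of $F$ is everywhere at most
$$2\sum_j\omega_j\,dx_j^2=2\sum_j\alpha_j\big(d\theta^{(j)}\big)^2\le\|d\theta\|^2 .$$
This verifies $\eta\nabla^2L\preceq I$.

### B.3 THE DYNAMICS

Suppose that $|x_j|\le5$ and $|U_j|\le3$ for all nodes, and that all timers lie in $[-1,2]$. The nodes depending on a node $j$ of stage $s$ contribute at most $\delta_s\omega_j$ to $|\partial_{x_j}F|$. Equations (14) and (16) then give
$$x_j(t+1)=(1-\alpha_j)x_j(t)+\alpha_j\big(U_j(t)^2+O(\delta_s)\big).\tag{17}$$
In particular, node $j$ moves by $O(\alpha_j)$ per step.

Compare each arithmetic node with its ideal value $(\mathrm T_{i'}\pm\mathrm T_{i''})^2$, evaluated at half the current value of the parent timer. By Markov's inequality, the ideal value changes by $O(n^2\beta_{s-1})=O(n^2\delta_s\alpha_j)$ per step.

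Let $e_h$ be the largest error so far in the first $h$ layers of a circuit, with $e_0=0$. An input in layer $h$ has error at most $2e_{h-1}$, so its square has error at most $10e_{h-1}$. Initial errors vanish, and (17) gives
$$e_h\le10e_{h-1}+Cn^2\delta_s .$$
Hence $e_l\le C10^ln^2\delta_s\le n^6\delta_s$. Child $q$ of a timer $x$ therefore obeys
$$x_{\rm child}(t+1)=(1-\beta_s)x_{\rm child}(t)+\beta_s\big(p_q(x(t))^2+O(n^7\delta_s)\big).\tag{18}$$
These estimates keep timers within $o(1)$ of $[0,1]$, arithmetic nodes within $o(1)$ of $[0,4]$, and inputs within $o(1)$ of $[-2,2]$. By induction on $t$, the assumed bounds hold throughout the run. The root moves at the first step, so this is a regression run.

**Logit movement.** In one step, a logit in stage $s\ge1$ changes by at most
$$Cb^{(s)}\,n\,\beta_{s-1}/\delta_s\le CV_0/(nT).$$
The root's logits obey the same bound. Thus $V\le V_0$.

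**Switching.** Say that a timer at depth $s\ge1$ is *off* if it is within $n^8\delta_s$ of $0$, and *on* if it is within $n^8\delta_s$ of $1$. During $\lceil\Lambda/\beta_s\rceil$ steps, its parent moves by at most $C\Lambda/n\le1/(16Q)$. Over the same period, (18) reduces the influence of the starting value by a factor of at least $e^{\Lambda}$. Consequently, at every time,
$$\begin{aligned}x\le c_q-\tfrac1{8Q}&\ \Longrightarrow\ \text{child }q\text{ is off},\\ x\ge c_q+\tfrac1{8Q}&\ \Longrightarrow\ \text{child }q\text{ is on}.\end{aligned}\tag{19}$$
If fewer steps have elapsed, the initialization $x_{\rm child}(0)=p_q(x(0))^2$ gives the same conclusion. In particular, all descendants of an on timer are on, and all descendants of an off timer are off.

### B.4 INDEPENDENT DIRECTIONS

The root starts at zero. By (17) and $\beta_0T=n$, it exceeds $0.9$ at time $T$. Thus every leaf starts off and finishes on. Order the leaves lexicographically, and let $\mathcal T_i$ be the set of times at which leaf $i$ lies in $[2/3,5/6]$. A leaf moves by $O(\beta_S)=o(1)$ per step, so $|\mathcal T_i|\ge c/\beta_S$.

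Fix a time in $\mathcal T_i$, and apply (19) upward from leaf $i$. Each ancestor lies within $1/(8Q)$ of the threshold of the child leading to $i$. Adjacent thresholds differ by $1/(2Q)$, so all earlier leaves are on and all later leaves are off. In particular, the sets $\mathcal T_i$ are disjoint.

Choose any $t_i\in\mathcal T_i$, and form the $r\times r$ matrix of leaf displacements
$$Z_{ij}=x_j(t_i)-x_j(0).$$
Entrywise, $Z$ is within $2/(n^2r)$ of a lower triangular matrix $Z_0$ with ones below the diagonal and diagonal entries in $[2/3,5/6]$.

Subtract from each row of $Z_0$ the preceding row. The result is bidiagonal, with diagonal entries at least $2/3$ and subdiagonal entries in $[0,1/3]$. Its least singular value is at least $1/3$. Row differencing has norm at most $2$, so
$$\sigma_{\min}(Z)\ge\tfrac16-2n^{-2}\ge\tfrac17 .$$

Let $\omega$ be the common weight of the leaves. The matrix with rows $\Delta_{t_i}$ contains $\sqrt{\omega/\beta_S}\,Z$ as a submatrix. If $\dim\mathcal S<r$, the Eckart–Young theorem gives
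$$\sum_i\operatorname{dist}(\Delta_{t_i},\mathcal S)\ge\tfrac17\sqrt{\omega/\beta_S}.$$
Choose each $t_i$ to minimize the distance within $\mathcal T_i$. There are $O(nr)$ nodes, all with weight at most $1$ and rate at least $\beta_0$, so $\|\Delta_t\|^2\le Cnr/\beta_0$. Therefore
$$E_1(\mathcal S)\ge\frac{c}{T\beta_S}\sqrt{\frac{\omega\beta_0}{nr\beta_S}}\ge2^{-O(\sqrt\Lambda)}\sqrt\omega .\tag{20}$$

### B.5 THE LEADING CONSTANT

Each layer of stage $s$ increases $\log_2(1/\sqrt{\text{weight}})$ by
$$(sl-\log_2V_0)_++O(l),$$
with an additional $O(\log r)$ when $s=S$. Comparing the sum over $s$ with an integral gives
$$\log_2\frac1{\sqrt\omega}\le\frac{l+1}{2l}\big((S+1)l-\log_2V_0\big)^2+O(l^2S+l\log r).$$
Put $R=Sm-\log_2V_0$, so that $0\le R\le\sqrt{2\Lambda}-C_1\Lambda^{1/4}\log\Lambda$. Since $S=O(\Lambda^{1/4})$ and $l=m+O(\log\Lambda)$,
$$\log_2\frac1{\sqrt\omega}\le\frac{R^2}2+O(\Lambda^{3/4}\log\Lambda)\le\Lambda-\big(C_1-O(1)\big)\Lambda^{3/4}\log\Lambda .$$
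For sufficiently large $C_1$, and then sufficiently large $\Lambda$, (20) gives $E_1(\mathcal S)>\varepsilon$. This proves Theorem 2. ∎
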